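\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Sign}{\operatorname{Sign}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Sharp control amplitude bounds for finite time anti-synchronization of sigmoidal complex-valued neural networks with asynchronous delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large a control signal must be to anti-synchronize two complex-valued neural networks in finite time, from all initial states and under all bounded asynchronous delays. Suppose that the real and imaginary parts of the activations are odd, bounded by $1$ and sigmoidal along rays. Let $K$ be the total incoming weight of a real component and $H$ its input. The usual relay argument needs an amplitude above $2K+2|H|$. We show that any amplitude above $|H|+\max\{K,|H|\}$ suffices if the master signal is faded in gradually, and that this bound is best possible for the class. We then find two exact thresholds for uniform networks in the bistable range, whose couplings are all delayed and have real or purely imaginary weights (nonnegative weights if $H\ne0$). For unrestricted controllers, the threshold is $|H|$ plus the switching field of one neuron. For delay-independent static feedbacks with uniform settling times, and for controls that always oppose the error, it is $2|H|$ plus $K$ times the largest gap between the sigmoid and its concave envelope on the range of the master. The second threshold is strictly larger than the first, and their ratio tends to $2$ as the sigmoid steepens.
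\end{abstract}

\end{frontmatter}

\section{Introduction}

Complex-valued neural networks (CVNNs) store a magnitude and a phase in each neuron, which suits them to wave-like signals \cite{hirose}. Their activations are commonly built from real sigmoids, and the network is then analysed as a real system of twice the dimension. This approach accommodates asynchronous delays, that is, a separate delay on every connection \cite{liuchen}.

In the master-slave framework of \cite{pecora}, anti-synchronization (A-SYN) asks for a control $u$, acting on the slave $y$, that drives $e=x+y$ to zero, where $x$ is the master. Discontinuous feedback can achieve such goals in finite time despite delays; see \cite{yang} for synchronization and \cite{wang18,wang19} for A-SYN of real networks. Liu and Li \cite{liuli} treat CVNNs with bounded asynchronous time-varying delays. To each real component they apply
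\begin{align}\label{old}
u=-\mathrm{sign}(e)\big[\mu|e|+\rho|e|^{\beta}+\eta\big],\qquad 0<\beta<1,
\end{align}
which uses only the present state and no information on the delays. Liu \cite{liu20} later removed the fractional term and allowed unbounded delays and adaptive gains. Linear and sign terms are also combined for networks with discontinuous dynamics \cite{liuwan,coraggio}.

These works give sufficient conditions on gains, and the control they prescribe grows without bound with the initial error. An actuator, however, has a limited range. In the example of \cite{liuli}, which has bounded activations, simulations still show A-SYN after $\mu$ is divided by $100$, so that little more than a relay is left. This suggests two questions. What is the least control amplitude for which A-SYN is possible? And can a controller designed like (\ref{old}) attain it?

We know of no earlier answer to either question. The available benchmark is the sliding mode rule that the relay should dominate all other terms of the error equation \cite{utkin}. For a component with input $H$ and total incoming weight $K$, it asks for $\eta>2K+2|H|$, since the master and the slave each contribute $K+|H|$. We prove the following.

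\begin{itemize}
\item For arbitrary complex weights and for activations that are odd, bounded and sigmoidal along rays (Assumption \ref{A1}), any amplitude above $|H|+\max\{K,|H|\}$ suffices (Theorem \ref{T1}). This is half the benchmark when $|H|\le K$. The controller is the relay $u=-\eta\,\mathrm{sign}(y+\lambda(t)x)$, where $\lambda$ rises slowly from $0$ to $1$.
\item For networks with a common decay rate, sigmoid and input $h(1+i)$, in the bistable range and with nonnegative weights if $h>0$ (Assumption \ref{A2}), this relay works above $h+F$. The controller (\ref{old}) works for $\eta>2h+G$, even with $\mu=\rho=0$ (Theorem \ref{T2}). The explicit numbers $F$ and $G$ are given in (\ref{F}) and (\ref{G}).
\item If moreover all couplings are delayed, each weight is real or purely imaginary, and all neurons have the same total weight (Assumption \ref{A3}), both values are exact for every wiring (Theorem \ref{T3}). Below $h+F$ no control works. Below $2h+G$ no error-opposing control works, and no static feedback works for all delay bounds with uniform settling times.
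\end{itemize}
On the last class, then, each of two features of (\ref{old}) has a price: being static, and always pushing against the error. The price is a factor in amplitude that tends to $2$ for steep sigmoids.

Several ingredients have precedents. The relation $y=-\lambda x$ with constant $\lambda$ is projective synchronization \cite{mainieri}. Moving sliding surfaces appear in \cite{choi}, and slow motion along a path of steady states is the quasi-static method of \cite{coron}. The proof of Theorem \ref{T2} borrows the idea of sweeping by a family of barriers from elliptic equations \cite{sattinger}. The use of delays that replay well-chosen old values goes back to chaotic relaxation \cite{chazan}.

Section \ref{model} contains the model, the assumptions and two lemmas. The theorems are proved in Section \ref{main} and evaluated on two examples in Section \ref{nu}. Section \ref{conclude} concludes.

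\textit{Notations.} For $z=z^R+iz^I\in\mathbb C$, put $|z|_1=|z^R|+|z^I|$. The norm $\|\cdot\|$ on $\mathbb C^n$ is the largest absolute value of the $2n$ real coordinates. We write $r^+=\max\{r,0\}$, $\Sign(r)=\{r/|r|\}$ for $r\ne0$, and $\Sign(0)=[-1,1]$.

\section{Model description}\label{model}

The master and the slave are those of \cite{liuli}. For $j=1,\dots,n$,
\begin{align}
\dot x_j&=-d_jx_j+\sum_{k=1}^na_{jk}f_k(x_k(t))+\sum_{k=1}^nb_{jk}g_k(x_k(t-\tau_{jk}(t)))+H_j,\label{master}\\
\dot y_j&=-d_jy_j+\sum_{k=1}^na_{jk}f_k(y_k(t))+\sum_{k=1}^nb_{jk}g_k(y_k(t-\tau_{jk}(t)))+H_j+u_j,\label{slave}
\end{align}
where $d_j>0$ and $a_{jk},b_{jk},H_j\in\mathbb C$. The delays are measurable with $0\le\tau_{jk}(t)\le\tau$, and the initial functions on $[-\tau,0]$ are continuous. Put
\[
e=x+y,\qquad K_j=\sum_{k=1}^n\big(|a_{jk}|_1+|b_{jk}|_1\big).
\]

A \emph{channel} is a pair $p=(j,\ell)$ with $\ell\in\{R,I\}$. We write $x_p=x_j^\ell$, $H_p=H_j^\ell$, $d_p=d_j$, $K_p=K_j$, and so on. In real coordinates, (\ref{master}) becomes
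\begin{align}\label{real}
\dot x_p=-d_px_p+\sum_mc_{pm}\varphi_m\big(x_{k_m}(\theta_{pm}(t))\big)+H_p,\qquad\sum_m|c_{pm}|=K_p .
\end{align}
Here $\varphi_m:\mathbb C\to\mathbb R$ runs through the $4n$ functions $f_k^R,f_k^I,g_k^R,g_k^I$, the index $k_m$ is the corresponding $k$, and $\theta_{pm}(t)\in[t-\tau,t]$ is the time at which the state is sampled. The slave has the same form.

\begin{mydef}\label{D1}
A $(\tau,S)$-solution is a closed-loop solution whose delays are at most $\tau$ and whose initial functions have norm at most $S$. A controller \emph{achieves finite time A-SYN} if, for all $\tau$ and $S$, there is $T(\tau,S)$ such that every $(\tau,S)$-solution has $e(t)=0$ for $t\ge T(\tau,S)$.
\end{mydef}

Thus one controller must serve all $\tau$ and $S$, with a settling time that depends only on these two bounds. The guarantee in \cite{liuli} is of this kind.

\begin{mydef}\label{D2}
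A control has \emph{amplitude at most $\eta$} if $\|u(t)\|\le\eta$ almost everywhere. It is \emph{error-opposing} if $u_p(t)e_p(t)\le0$ almost everywhere for every $p$. A \emph{static feedback} is a law $u(t)\in U(x(t),y(t))$, where $U$ is upper semicontinuous with nonempty compact convex values.
\end{mydef}

Static feedbacks include the Filippov regularization \cite{filippov} of any locally bounded measurable function of $(x,y)$. They may couple the neurons and depend on the weights. Error-opposing controls include all laws in which $-\mathrm{sign}(e_p)$ is multiplied by a nonnegative quantity, which may be adaptive, delayed or saturated. For $\mu,\rho,\eta\ge0$, the controller (\ref{old}) belongs to both classes.

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Our closed loops are convex-valued inclusions of at most linear growth, so solutions exist and can be continued to all $t\ge0$. Uniqueness is not needed.

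\begin{asu}\label{A1}
Each $\varphi_m$ is odd and Lipschitz, and $|\varphi_m|\le1$. For $z\in\mathbb C$ and $\lambda\in[0,1]$, the number $\varphi_m(\lambda z)$ lies between $\lambda\varphi_m(z)$ and $\varphi_m(z)$.
\end{asu}

Call $\sigma:\mathbb R\to\mathbb R$ a \emph{sigmoid} if it is odd, nondecreasing, Lipschitz and concave on $[0,\infty)$, with $\sup\sigma=1$. Examples are $\tanh$ and $\mathrm{sat}(r)=(|r+1|-|r-1|)/2$. A sigmoid applied to a real linear combination of $z^R$ and $z^I$ satisfies Assumption \ref{A1}.

The exact thresholds involve a sigmoid $\sigma$ and numbers $d,K>0$ and $h\ge0$. Define
\begin{align}\label{F}
\psi(r)=K\sigma(r)-dr,\qquad\chi(r)=\psi(r)+h,\qquad F=\max_{r\ge0}\psi(r).
\end{align}
The number $F$ is the classical switching field of the single neuron $\dot r=\chi(r)$, which is bistable for $h<F$.

\begin{asu}\label{A2}
For all $j$ and $k$, we have $d_j=d$, $f_k(z)=g_k(z)=\sigma(z^R)+i\sigma(z^I)$ and $H_j=h(1+i)$, where $0\le h<F$. If $h=0$, then $K_j\le K$. If $h>0$, then $K_j=K$ and all weights are real and nonnegative.
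\end{asu}

\begin{asu}\label{A3}
For all $j$ and $k$, we have $a_{jk}=0$, $b_{jk}\in\mathbb R\cup i\mathbb R$ and $K_j=K$.
\end{asu}

Let $0\le h<F$, and choose $r_*>0$ with $\psi(r_*)=F$. The function $\chi$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$, and $\chi(-r_*)<0<\chi(r_*)$. It therefore has exactly one zero $r_-<-r_*$ and exactly one zero $r_+>r_*$, and
\begin{align}\label{signs}
\chi>0\ \text{ on }(-\infty,r_-)\cup(0,r_+),\qquad\chi<0\ \text{ on }(r_-,-r_*]\cup(r_+,\infty).
\end{align}
Put $J=[r_-,r_+]$, which is symmetric if $h=0$. A hat denotes the least concave majorant on $J$. Define
\begin{align}\label{G}
G=K\max_J(\widehat\sigma-\sigma)=\max_J(\widehat\psi-\psi)=\max_J(\widehat\chi-\chi).
\end{align}

\begin{lem}\label{L1}
Let $0\le h<F$.

(i) We have $|\psi|\le F$ on $J$, and $F-h<G\le2F$.

(ii) There are $\bar x\in J$ and $\bar\lambda\in(0,1)$ such that $\chi(\bar x)>0$ and
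\[
\bar\lambda\chi(\bar x)-\chi(\bar w)=G,\qquad\text{where }\bar w=\bar\lambda\bar x+(1-\bar\lambda)r_-<\bar x .
\]

(iii) For $r\in J$ and $\lambda\in[0,1]$,
\begin{align}
\chi(\lambda r+(1-\lambda)r_-)-\lambda\chi(r)&\ge-G,\label{low}\\
\chi(\lambda r+(1-\lambda)r_+)-\lambda\chi(r)&\le G+4h.\label{up}
\end{align}
\end{lem}

\begin{proof}
On $[0,r_+]$ we have $-h\le\psi\le F$. On $[r_-,0]$, oddness and convexity give $-F\le\psi\le0$. Hence $|\psi|\le F$ on $J$ and $G\le2F$.

Let $\bar x$ maximize $\chi(r)/(r-r_-)$ over $[0,r_+]$, with maximum $M>0$. The line $M(r-r_-)$ dominates $\chi$ on $[0,r_+]$, and by convexity also on $[r_-,0]$. It touches $\chi$ at $r_-$ and $\bar x$. So $\widehat\chi$ equals this line on $[r_-,\bar x]$ and equals $\chi$ on $[\bar x,r_+]$. In particular $G\ge\widehat\chi(-r_*)-\chi(-r_*)>F-h>0$, and the maximum in (\ref{G}) is attained at some $\bar w\in(r_-,\bar x)$. This proves (i) and (ii).

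Inequality (\ref{low}) holds because $\chi(r_-)=0$ and chords of $\chi$ lie below $\widehat\chi$. The left side of (\ref{up}) is the excess of $\psi$ over its chord on $[r,r_+]$. By oddness, it suffices to prove $\Lambda-\psi\le G+4h$ on $[-r_+,b]$, where $b=-r$ and $\Lambda$ is the chord of $\psi$ on that interval. Since $\psi(-r_+)=h$, (\ref{signs}) gives $-r_+\le r_-$, and so $b\le r_+$.

We first show that $\Lambda\le3h$ on $[-r_+,\min\{b,r_-\}]$. If $b\le0$, convexity gives $\psi(b)\le h$, so $\Lambda\le h$. If $b>0$, the slope of $\Lambda$ is at most $F/r_+$. Convexity on $[-r_+,-r_*]$ gives
\[
-h=\psi(r_-)\le h-(r_++r_-)\frac{F+h}{r_+-r_*}\le h-(r_++r_-)\frac F{r_+}.
\]
Thus $\Lambda\le h+(r_++r_-)F/r_+\le3h$ on $[-r_+,r_-]$.

To the left of $r_-$ we have $\psi\ge-h$, so $\Lambda-\psi\le4h$ there. If $b>r_-$, then $\Lambda-4h\le\widehat\psi$ at both $r_-$ and $b$. By concavity, $\Lambda-4h\le\widehat\psi\le\psi+G$ on all of $[r_-,b]$.
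\end{proof}

The next lemma is a comparison argument of the usual Halanay type.

\begin{lem}\label{L2}
Suppose that $\psi(r)+b_0\le-\gamma<0$ for all $r\ge z_0$. Let finitely many continuous functions $z_p$ be at most $S$ on $[-\tau,0]$ and absolutely continuous on $[0,T]$, and suppose that on $[0,T]$
\[
\dot z_p(t)\le-dz_p(t)+K\sigma\Big(\max_q\max_{[t-\tau,t]}z_q\Big)+b_0\quad\text{whenever }z_p(t)>z_0 .
\]
Then $z_p(t)\le\max\{z_0,S-v_0t\}$ on $[0,T]$, where $v_0=\gamma/(2+2d\tau)$.
\end{lem}

\begin{proof}
Fix $\kappa>0$ and put $Z(t)=\max\{z_0,S-v_0t\}+\kappa$. Suppose that $t^*>0$ is the first time at which some $z_p$ equals $Z$. The right side of the differential inequality is continuous in $t$, and at $t^*$ it is at most
\[
-dZ(t^*)+K\sigma(Z(t^*)+v_0\tau)+b_0\le-\gamma+dv_0\tau<-v_0 .
\]
So $z_p-Z$ decreases just before $t^*$, a contradiction. Now let $\kappa\to0$.
\end{proof}

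Put $w=-y$, so that $e=x-w$. Under Assumption \ref{A2}, the two networks can be written as
\begin{align}\label{coop}
\begin{split}
\dot x_p&=-dx_p+\sum_m\tilde c_{pm}\sigma\big(x_{q(p,m)}(\theta_{pm})\big)+h,\\
\dot w_p&=-dw_p+\sum_m\tilde c_{pm}\sigma\big(w_{q(p,m)}(\theta_{pm})\big)-h-u_p,
\end{split}
\end{align}
where $q(p,m)$ is a channel, $\tilde c_{pm}\ge0$ and $\sum_m\tilde c_{pm}=K$. For $h>0$ this is immediate. For $h=0$, adjoin a mirror channel $(-x_p,-w_p,-u_p)$ for each $p$ to absorb the negative coefficients, and one identically zero channel to bring the sums up to $K$.

Apply Lemma \ref{L2} to the functions $x_p$ with $(z_0,b_0)=(r_++\kappa,h)$, and to the functions $-x_p$ with $(z_0,b_0)=(-r_-+\kappa,-h)$. This gives the following property of the master.

\begin{itemize}
\item[(P)] For each $\kappa>0$, all $x_p$ lie in $J_\kappa=[r_--\kappa,r_++\kappa]$ after a time that depends only on $\kappa$, $\tau$ and $S$. If all $x_p$ lie in $J$ on $[-\tau,0]$, they remain in $J$.
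\end{itemize}

\section{Main results}\label{main}

The \emph{ramped relay} with waiting time $T_1$ and speed $v>0$ is
\begin{align}\label{ramp}
u_p(t)\in-\eta_p\Sign\big(y_p(t)+\lambda(t)x_p(t)\big),\qquad\lambda(t)=\min\{1,\,v(t-T_1)^+\}.
\end{align}
It first brings the slave to the origin and then moves it along $y=-\lambda(t)x$.

Suitable values of $T_1$ and $v$ depend on $\tau$ and on the initial state. The \emph{restarted relay} removes this dependence by making attempts $\nu=1,2,\dots$. Attempt $\nu$ runs (\ref{ramp}) with $T_1=\nu$ and $v=1/\nu$, counting time from its own start. Let $t'$ be the infimum of the times after the end of its ramp at which $e\ne0$. If $t'$ is finite, the next attempt starts at $t'+1$. The amplitudes $\eta_p$ are the only parameters of this controller.

\begin{lem}\label{L3}
Let Assumption \ref{A1} hold.

(i) Let $\mathcal B_1,\dots,\mathcal B_n\subset\mathbb C$ be compact sets containing $0$, and put
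\[
\Theta_p=\max_{\lambda\in[0,1],\ z_m\in\mathcal B_{k_m}}\Big|(1+\lambda)H_p+\sum_mc_{pm}\big(\lambda\varphi_m(z_m)-\varphi_m(\lambda z_m)\big)\Big| .
\]
Under (\ref{ramp}), suppose that $y=0$ on $[T_1-\tau,T_1]$, and that $x_k(t)\in\mathcal B_k$ and $|x_p(t)|\le X_p$ for all $k$, $p$ and $t\ge T_1-\tau$. If
\begin{align}\label{speed}
\Theta_p+v(X_p+\tau K_p)<\eta_p\quad\text{for all }p,
\end{align}
then $y(t)=-\lambda(t)x(t)$ for all $t\ge T_1$.

(ii) Suppose that $\eta_p>2|H_p|$ for all $p$. Suppose also that, for all $\tau$ and $S$, there is $\nu_0$ such that (\ref{ramp}) with $T_1=\nu_0$ and $v=1/\nu_0$ gives $e=0$ on $[2\nu_0,\infty)$ for every $(\tau,S)$-solution, where $\nu_0$ is a positive integer. Then the restarted relay achieves finite time A-SYN.
\end{lem}

\begin{proof}
(i) The function $\zeta=y+\lambda x$ satisfies $\dot\zeta_p=-d_p\zeta_p+D_p+u_p$, where
\begin{align}\label{Dp}
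D_p=\dot\lambda x_p+(1+\lambda)H_p+\sum_mc_{pm}\Big[\lambda\varphi_m\big(x_{k_m}(\theta_{pm})\big)+\varphi_m\big(y_{k_m}(\theta_{pm})\big)\Big]
\end{align}
and $\lambda=\lambda(t)$. Suppose that $\zeta=0$ on $[T_1-\tau,t^*]$ for some $t^*\ge T_1$. By continuity, it suffices to show that $\zeta=0$ slightly beyond $t^*$.

Put $z_m=x_{k_m}(\theta_{pm})$ and $\lambda_m=\lambda(\theta_{pm})$, so that $\lambda-v\tau\le\lambda_m\le\lambda$. Since $\varphi_m$ is odd and Lipschitz, the bracket in (\ref{Dp}) equals
\[
\lambda\varphi_m(z_m)-\varphi_m(\lambda_mz_m)+o(1)\qquad(t\downarrow t^*).
\]
Write $\Delta_m=\lambda\varphi_m(z_m)-\varphi_m(\lambda z_m)$. If $\varphi_m(z_m)\ge0$, Assumption \ref{A1} gives $\Delta_m\le0$ and
\[
\lambda_m\varphi_m(z_m)\le\varphi_m(\lambda_mz_m)\le\varphi_m(\lambda z_m).
\]
Hence $\lambda\varphi_m(z_m)-\varphi_m(\lambda_mz_m)$ lies in $[\Delta_m,v\tau]$. It is therefore within $v\tau$ of $\kappa_m\Delta_m$ for some $\kappa_m\in[0,1]$. By symmetry, this last conclusion also holds if $\varphi_m(z_m)<0$.

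The quantity $|(1+\lambda)H_p+\sum_mc_{pm}\kappa_m\Delta_m|$ is convex in the vector $(\kappa_m)$. It is at most $\Theta_p$ at every vertex of the unit cube, because setting $\kappa_m=0$ amounts to replacing $z_m$ by $0$. Therefore
\[
|D_p|\le\Theta_p+v(X_p+\tau K_p)+o(1)<\eta_p
\]
on a right neighbourhood of $t^*$. There $|\zeta_p|$ cannot increase, so $\zeta_p=0$.

(ii) Under the restarted relay, every $(\tau,S)$-solution is bounded by
\[
S'=\max\big\{S,\ \max_p(K_p+|H_p|+\eta_p)/d_p\big\}.
\]
Hence attempt $\nu_0=\nu_0(\tau,S')$, if it is reached, is the last one.

Suppose that $e$ vanishes on an interval of length $\tau$ after a ramp. Just beyond that interval, (\ref{Dp}) gives $D_p=2H_p+o(1)$. As in (i), $e$ then vanishes forever. So attempt $\nu$ either lasts at most $2\nu+\tau+1$, or is the last one and has $e=0$ from the end of its ramp. We may take $T(\tau,S)=\sum_{\nu\le\nu_0}(2\nu+\tau+1)$.
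\end{proof}

\begin{thm}\label{T1}
Let Assumption \ref{A1} hold, and suppose that
\begin{align}\label{half}
\epsilon_p:=\eta_p-|H_p|-\max\{K_p,|H_p|\}>0\quad\text{for all }p.
\end{align}
Put $X_p=\max\{|x_p(0)|,(K_p+|H_p|)/d_p\}$, and choose
\begin{align}\label{times}
T_1\ge\tau+\max_p\frac1{d_p}\ln\Big(1+\frac{d_p|y_p(0)|}{\epsilon_p}\Big),\qquad0<v<\min_p\frac{\epsilon_p}{X_p+\tau K_p}.
\end{align}
Then the ramped relay gives $e(t)=0$ for all $t\ge T_2=T_1+1/v$. Moreover, the restarted relay achieves finite time A-SYN.
\end{thm}

\begin{proof}
By (\ref{real}), $|x_p(t)|\le X_p$ for $t\ge0$. On $[0,T_1]$ we have $\lambda=0$, so
\[
\frac{\mathrm d}{\mathrm dt}|y_p|\le-d_p|y_p|+K_p+|H_p|-\eta_p\le-d_p|y_p|-\epsilon_p\quad\text{whenever }y_p\ne0 .
\]
By the choice of $T_1$, it follows that $y=0$ on $[T_1-\tau,T_1]$.

Let $\mathcal B_k$ be the rectangle given by the two bounds $X_p$ of neuron $k$. Assumption \ref{A1} gives $|\lambda\varphi_m(z)-\varphi_m(\lambda z)|\le1-\lambda$. Thus
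\[
\Theta_p\le\max_{\lambda\in[0,1]}\big[(1+\lambda)|H_p|+(1-\lambda)K_p\big]=\eta_p-\epsilon_p .
\]
So (\ref{speed}) holds, and Lemma \ref{L3}(i) proves the first claim. For given $\tau$ and $S$, (\ref{times}) holds with $T_1=\nu_0$ and $v=1/\nu_0$ when $\nu_0$ is large. Lemma \ref{L3}(ii) proves the second claim.
\end{proof}

Theorem \ref{T1} does not involve the slopes of the activations. The next theorem uses the precise shape of the sigmoid.

\begin{thm}\label{T2}
Let Assumption \ref{A2} hold.

(a) If $\eta>h+F$, the restarted relay with $\eta_p=\eta$ achieves finite time A-SYN.

(b) If $\eta>2h+G$, the controller (\ref{old}) achieves finite time A-SYN for all $\mu,\rho\ge0$. In particular, so does the pure relay $u_p\in-\eta\Sign(e_p)$.
\end{thm}

\begin{proof}
Fix $\tau$ and $S$. Call a time \emph{uniform} if it is the same for all $(\tau,S)$-solutions. Let $L$ be a Lipschitz constant of $\sigma$.

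(a) While $\lambda=0$, Lemma \ref{L2} applies to $z_p=|y_p|$ with $z_0=0$ and $b_0=h-\eta$. So $y=0$ from a uniform time, independent of $T_1$, until $T_1$.

To estimate $\Theta_p$, put $\delta_\lambda(r)=\sigma(\lambda r)-\lambda\sigma(r)$. This function is odd. It is nondecreasing, because $\sigma'(\lambda r)\ge\sigma'(r)$ almost everywhere for $0<\lambda\le1$. Under Assumption \ref{A2}, either the $c_{pm}$ are nonnegative with sum $K$, or $J$ is symmetric and $\sum_m|c_{pm}|\le K$. In both cases, for any points $r^{(m)}\in J$, the number $\sum_mc_{pm}\delta_\lambda(r^{(m)})-(1+\lambda)h$ lies between the two values
\[
K\delta_\lambda(r_\pm)-(1+\lambda)h=\psi(\lambda r_\pm)-\lambda\psi(r_\pm)-(1+\lambda)h=\psi(\lambda r_\pm)-h .
\]
By Lemma \ref{L1}(i), its absolute value is at most $F+h$. With $\mathcal B_k=J_\kappa+iJ_\kappa$ we get $\Theta_p\le F+h+2KL\kappa$, which is less than $\eta$ for small $\kappa$. By (P), all hypotheses of Lemma \ref{L3}(i) hold when $T_1$ and $1/v$ are large enough in terms of $\tau$ and $S$. Since $\eta>2h$, Lemma \ref{L3}(ii) proves (a).

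(b) We work with (\ref{coop}) and put $\gamma=\eta-2h-G>0$. We use only that $u_p\le-\eta$ when $e_p>0$ and $u_p\ge\eta$ when $e_p<0$. With $S_1=\max\{S,(K+h)/d\}$, the equations give $|x_p|\le S_1$ and $|e_p|\le2S_1$. Hence $|w_p|\le3S_1$.

\emph{Step 1: a path of lines.} Consider the following path of affine functions $\Lambda(r)=\lambda r+\alpha$. First $\lambda=0$, and $\alpha$ increases from $-3S_1$ to $r_-$. Then $\Lambda(r)=\lambda r+(1-\lambda)r_-$, and $\lambda$ increases from $0$ to $1$. By (\ref{signs}) and (\ref{low}), every line of the path satisfies
\begin{align}\label{path}
\Lambda(r)\le r,\qquad\chi(\Lambda(r))-\lambda\chi(r)\ge-G\qquad(r\in J).
\end{align}
Call $\Lambda$ \emph{valid} if, for each $\kappa>0$, all channels satisfy $w_p\ge\Lambda(x_p)-\kappa$ after a uniform time. The first line is valid. We show that validity propagates along the path.

\emph{Step 2: propagation.} Let $\Lambda$ be valid, and let $\Lambda'(r)=\lambda'r+\alpha'$ be a line of the path with
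\[
(K+h+d)\big(|\lambda'-\lambda|+|\alpha'-\alpha|\big)\le\gamma/4 .
\]
Take any $\kappa>0$ with $3KL\kappa\le\gamma/4$. After a uniform time, all present and sampled states satisfy $x_q\in J_\kappa$ and $w_q\ge\Lambda(x_q)-\kappa$. Write $x^{(m)},w^{(m)}$ for the states sampled by channel $p$. The function $V=w_p-\Lambda'(x_p)$ satisfies
\[
\dot V=-dV-u_p+\sum_m\tilde c_{pm}\big[\sigma(w^{(m)})-\lambda'\sigma(x^{(m)})\big]-d\alpha'-(1+\lambda')h .
\]
In the terms after $-u_p$, replace $(\lambda',\alpha')$ by $(\lambda,\alpha)$, at a cost of at most $\gamma/4$. Next use the monotonicity of $\sigma$ to replace $w^{(m)}$ by $\Lambda(x^{(m)})$, and move $x^{(m)}$ to the nearest point of $J$. This costs at most $3KL\kappa$. Finally, we have the identity
\[
K\sigma(\Lambda(r))-\lambda K\sigma(r)-d\alpha-(1+\lambda)h=\chi(\Lambda(r))-\lambda\chi(r)-2h .
\]
Averaging it with the weights $\tilde c_{pm}/K$ and using (\ref{path}), we obtain
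\[
\dot V\ge-dV-u_p-G-2h-\gamma/2 .
\]
On $J_\kappa$ we have $\Lambda'(r)\le r+\kappa$. So $V<-\kappa$ implies $e_p>0$, hence $u_p\le-\eta$ and $\dot V\ge\gamma/2$. Since $V$ is uniformly bounded, $V\ge-\kappa$ after a uniform time. Thus $\Lambda'$ is valid.

The admissible step size does not depend on $\Lambda$, so finitely many steps reach $\Lambda(r)=r$. For each $\kappa>0$, therefore, $e_p\le\kappa$ after a uniform time.

\emph{Step 3: the other side.} Repeat the argument with the inequalities reversed. Use the constant functions from $3S_1$ down to $r_+$, followed by the lines $\lambda r+(1-\lambda)r_+$. By (\ref{signs}) and (\ref{up}), these satisfy $\Lambda(r)\ge r$ and $\chi(\Lambda(r))-\lambda\chi(r)\le G+4h$ on $J$. Now $V>\kappa$ implies $u_p\ge\eta$, and
\[
\dot V\le-\eta+(G+4h)-2h+\gamma/2=-\gamma/2 .
\]
Hence $e_p\ge-\kappa$ after a uniform time.

\emph{Step 4: reaching zero.} Take $\kappa=G/(KL)$. After a uniform time, all sampled errors are at most $\kappa$ in absolute value. Then
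\[
\frac{\mathrm d}{\mathrm dt}|e_p|\le KL\kappa+2h-\eta=-\gamma\quad\text{whenever }e_p\ne0 .
\]
So $e$ reaches zero in a uniform time and stays there.
\end{proof}

\begin{thm}\label{T3}
Let Assumptions \ref{A2} and \ref{A3} hold, and let $\eta\ge0$.

(a) If $\eta<h+F$, there are bounded periodic delays and initial functions such that $e(t)\not\to0$ for every control of amplitude at most $\eta$.

(b) If $\eta<2h+G$, there are bounded periodic delays and initial functions such that $e(t)\not\to0$ for every error-opposing control of amplitude at most $\eta$.

(c) If $\eta<2h+G$, no static feedback of amplitude at most $\eta$ achieves finite time A-SYN in the sense of Definition \ref{D1}.
\end{thm}

\begin{proof}
We first use the asynchrony of the delays to cancel the phases of the weights. Let $\omega=i$ if $h=0$, and $\omega=1$ if $h>0$. Write $b_{jk}=\omega^{q_{jk}}|b_{jk}|$ with $q_{jk}\in\{1,2,3,4\}$. For an integer $\nu$, put $x^{[\nu]}=\omega^{-\nu}x$, and define $w^{[\nu]}$ and $u^{[\nu]}$ in the same way. Since $g_k(iz)=ig_k(z)$, the real parts satisfy
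\begin{align}\label{frame}
\begin{split}
\dot x_j^{[\nu]}&=-dx_j^{[\nu]}+\sum_k|b_{jk}|\,\sigma\big(x_k^{[\nu-q_{jk}]}(\theta_{jk})\big)+h,\\
\dot w_j^{[\nu]}&=-dw_j^{[\nu]}+\sum_k|b_{jk}|\,\sigma\big(w_k^{[\nu-q_{jk}]}(\theta_{jk})\big)-h-u_j^{[\nu]},
\end{split}
\end{align}
and so do the imaginary parts. Here $\theta_{jk}=t-\tau_{jk}(t)$ and $\sum_k|b_{jk}|=K$. Multiplication by $\omega$ is a signed permutation of the channels. It preserves the amplitude bound, the error-opposing property and the box $J^{2n}$. An inequality such as $x^{[\nu]}\le r$ is meant for all $2n$ channels.

All initial functions below are chosen so that $x$ and $w$ take values in $J^{2n}$. By (P), the master stays in this box. Both $\|x\|$ and $\|w\|$ remain at most $S_0=(K+h+\eta)/d$. We divide time into rounds of length $P$, to be chosen. Round $\nu$ is $[t_{\nu-1},t_\nu)$, where $t_\nu=\nu P$.

(a) In round $\nu$, set $\theta_{jk}=t_{\nu-q_{jk}}$. These delays are periodic and at most $4P$. We claim that
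\begin{align}\label{trap}
x^{[\nu]}(t_\nu)\ge r_*,\qquad w^{[\nu]}(t_\nu)\le-r_*
\end{align}
for all $\nu$. For $\nu\le0$, this is arranged by piecewise linear initial functions. If it holds for all earlier rounds, then in round $\nu$ each channel of (\ref{frame}) satisfies
\[
\dot x\ge-d(x-r_*)+(F+h),\qquad\dot w\le-d(w+r_*)-(F+h-\eta).
\]
Both $F+h$ and $F+h-\eta$ are positive, and the states are bounded by $S_0$. So (\ref{trap}) holds for $\nu$ if $P$ is large enough, independently of $\nu$ and of the control. Thus $\|e(t_\nu)\|\ge2r_*$ for all $\nu$.

\emph{Construction for (b) and (c).} Take $\bar x,\bar w,\bar\lambda$ from Lemma \ref{L1}(ii). Let $X$ and $W$ solve
\[
\dot X=-dX+K\sigma(\bar x)+h,\qquad\dot W=-dW+K\sigma(\bar w)-h+\eta,
\]
with $X(0)=W(0)=r_-$. The function $X$ increases towards $\bar x+\chi(\bar x)/d>\bar x$, so it crosses $\bar x$ at some time $Q_0>0$. The function $V=\bar\lambda X+(1-\bar\lambda)r_--W$ has $V(0)=0$ and
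\[
\dot V=-dV+\bar\lambda\chi(\bar x)-\chi(\bar w)+2h-\eta=-dV+(G+2h-\eta).
\]
Hence $V(Q_0)>0$, which means that $W(Q_0)<\bar w$. We can therefore choose $Q$ slightly above $Q_0$, and then $\kappa>0$, so that
\begin{align}\label{Q}
X(Q)>\bar x,\qquad W(Q)+2\kappa<\bar w,\qquad r_-+2\kappa<-r_* .
\end{align}
Put $r_1=r_-+\kappa$ and $r_2=r_-+2\kappa$. By (\ref{signs}), $\chi$ is negative at both points. We can thus fix $P>Q$ so large that, for $r\in\{r_1,r_2\}$,
\begin{align}\label{reset}
\dot Z\le-dZ+K\sigma(r)+h\ \text{ and }\ Z(0)\le S_0\quad\text{imply}\quad Z(P-Q)<r .
\end{align}

Let $s_\nu=t_\nu-Q$. Round $\nu$ consists of a \emph{reset} $[t_{\nu-1},s_\nu)$ and a \emph{burst} $[s_\nu,t_\nu)$. Set
\begin{align}\label{delays}
\theta_{jk}=s_{\nu-q_{jk}}\ \text{ during the reset},\qquad\theta_{jk}=t_{\nu-q_{jk}}\ \text{ during the burst}.
\end{align}
These delays are again periodic and at most $4P$. Consider the inequalities
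\begin{align}
x^{[\nu]}(s_\nu)&\le r_1,&x^{[\nu]}(t_\nu)&\ge\bar x,\label{recx}\\
w^{[\nu]}(s_\nu)&\le r_2,&w^{[\nu]}(t_\nu)&\le\bar w.\label{recw}
\end{align}
Choose piecewise linear initial functions for which they hold when $\nu\le0$.

The master satisfies (\ref{recx}) for all $\nu$, by induction. The first inequality follows from (\ref{frame}) and (\ref{reset}) with $r=r_1$. For the second, the burst starts from $x^{[\nu]}(s_\nu)\ge r_-$ and all its samples are at least $\bar x$. Comparison with $X$ gives $x^{[\nu]}(t_\nu)\ge X(Q)>\bar x$.

For the slave, comparison with $W$ gives the following for any control of amplitude at most $\eta$.
\begin{itemize}
\item[(B)] Suppose that $w^{[\nu]}(s_\nu)\le r_2$, and that all samples of $w$ in (\ref{frame}) during the burst are at most $\bar w$. Then $w^{[\nu]}(t_\nu)\le W(Q)+2\kappa<\bar w$.
\end{itemize}

(b) Suppose that (\ref{recw}) holds for all rounds before $\nu$. During the reset, fix a channel of (\ref{frame}) and put $Z=\max\{x,w\}$. Almost everywhere on the set $\{w\le x\}$, we have $\dot Z=\dot x$. On the set $\{w>x\}$, we have $\dot Z=\dot w$, and the error is negative, so $u\ge0$. All samples of $x$ and $w$ are at most $r_2$, and $h\ge0$. In both cases, therefore, $\dot Z\le-dZ+K\sigma(r_2)+h$.

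Now (\ref{reset}) gives the first inequality in (\ref{recw}), and (B) gives the second. By induction, $\|e(t_\nu)\|\ge\bar x-\bar w>0$ for all $\nu$.

(c) Suppose that a static feedback of amplitude at most $\eta$ achieves finite time A-SYN. Choose a positive integer $N\equiv1\pmod4$ with $NP-Q\ge T(4P,S_0)$. Change (\ref{delays}) only in the bursts of the rounds $\nu$ divisible by $N$, where we now set
\[
\theta_{jk}=t_{\nu-Nq_{jk}} .
\]
The new delays are at most $4NP$. Since $\omega^{\nu-Nq_{jk}}=\omega^{\nu-q_{jk}}$, the proof of (\ref{recx}) is unchanged.

Take any closed-loop solution for these delays and the initial functions above. We show by induction that $w^{[\nu]}(t_\nu)\le\bar w$ for $\nu=N,2N,\dots$. The interval $[t_{\nu-N},s_\nu)$ has length $NP-Q$, and on it the delays are at most $4P$. The feedback is static, so after a time shift this part of the solution is an initial segment of a $(4P,S_0)$-solution. Hence $e(s_\nu)=0$, and
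\[
w^{[\nu]}(s_\nu)=x^{[\nu]}(s_\nu)\le r_1<r_2 .
\]
The burst samples only the ends of earlier rounds with indices divisible by $N$. So (B) applies and completes the induction.

Thus $\|e(t_\nu)\|\ge\bar x-\bar w$ for infinitely many $\nu$. This contradicts the existence of $T(4NP,S_0)$.
\end{proof}

\begin{cor}\label{C}
Let Assumptions \ref{A2} and \ref{A3} hold. The infimum of the amplitudes with which finite time A-SYN can be achieved is
\[
\eta_{\rm all}=h+F
\]
over all controllers. Over static feedbacks, and also over error-opposing controllers, it is
\[
\eta_{\rm st}=2h+G .
\]
We have $1<\eta_{\rm st}/\eta_{\rm all}\le2$. If $d$, $K$ and $h<K$ are fixed and $\sigma(r)=\sigma_0(Lr)$ for a fixed sigmoid $\sigma_0$, then
\[
\eta_{\rm all}\to K+h,\qquad\eta_{\rm st}\to2(K+h)\qquad(L\to\infty).
\]
\end{cor}

\begin{proof}
The two values follow from Theorems \ref{T2} and \ref{T3}, and the bounds on their ratio from Lemma \ref{L1}(i).

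For fixed $r>0$ we have $\psi(r)\to K-dr$ as $L\to\infty$. Hence $F\to K$, so that $h<F$ for large $L$, and $r_*\le(K-F)/d\to0$. For fixed $0<r<(K-h)/d$ and large $L$, we have $\chi(-r)<0$ and so $r_-<-r$. Evaluating the chord of $\psi$ over $[r_-,r_*]$ at $-r_*$ gives
\[
2F\ge G\ge2F-(F+h)\frac{2r_*}{r_*-r_-} .
\]
Both bounds tend to $2K$.
\end{proof}

\begin{rem}
The bound in (\ref{half}) cannot be replaced by a smaller function of $K_p$ and $|H_p|$. For $|H_p|<K_p$, this follows from Corollary \ref{C}. For $|H_p|\ge K_p$, it follows because $e\equiv0$ forces $u_p=-2H_p$. Corollary \ref{C} also shows that, for $|H_p|<K_p$, the benchmark $2K_p+2|H_p|$ is the best bound of this form for static or error-opposing controllers. To halve it, one has to leave both classes.
\end{rem}

\begin{rem}
The delays in Theorem \ref{T3} can be taken infinitely differentiable. Changing the sampling times on a set of measure $\varepsilon$ in each round changes each comparison estimate by at most $2K\varepsilon$. The inequalities (\ref{Q}) and (\ref{reset}) hold with a positive margin, and so does the induction step for (\ref{trap}) when $P$ is large. The jumps can therefore be smoothed on short intervals. In (c), the transitions to and from the long delays are placed inside the bursts.
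\end{rem}

\begin{rem}
Theorem \ref{T1} fails if the condition along rays is dropped from Assumption \ref{A1}. Take $n=1$, $a_{11}=K>0$, $b_{11}=0$, $H_1=h\ge0$ and $f_1(z)=\varphi(z^R)$. Let $r=(K+h)/d_1$ and $0<\kappa<r$. Choose an odd Lipschitz $\varphi$ with $|\varphi|\le1$, $\varphi(r)=1$ and $\varphi(r-\kappa)=-1$. Then $x\equiv r$ is a master solution. At $w^R=r-\kappa$ we have $\dot w^R\le\eta-2K-2h+d_1\kappa$. So no control of amplitude $\eta<2K+2h-d_1\kappa$ can bring $w^R$ from $0$ to $r$.
\end{rem}

\section{Numerical examples}\label{nu}

The numbers in this section are evaluations of the formulas above and do not rely on simulation.

\textbf{Example 1.} Consider the two-neuron network of \cite[Section 4]{liuli}. It has $d_1=0.5$, $d_2=1$, $H_1=0.1+0.1i$, $H_2=0.2+0.2i$, $\tau=1$ and
\[
(a_{jk})=\begin{pmatrix}1.2+0.2i&0.8+1.2i\\1+1.5i&0.4+0.2i\end{pmatrix},\quad
(b_{jk})=\begin{pmatrix}0.2+1.2i&0.2+0.8i\\1.5+i&0.2+0.4i\end{pmatrix}.
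\]
Its activations can be written as
\[
f_k(z)=\tanh\frac{z^R+2z^I}2+i\tanh\frac{2z^R+z^I}2,\qquad g_k(z)=(1+i)\,\mathrm{sat}(z^R+z^I).
\]
So Assumption \ref{A1} holds, with $K_1=5.8$ and $K_2=6.2$. The benchmark asks for amplitudes above $11.8$ and $12.8$ on the two neurons. By Theorem \ref{T1}, amplitudes above $5.9$ and $6.4$ suffice for all initial functions and all bounded delays.

The initial values in \cite{liuli} are $x=(-1-2i,\,1.5-1.5i)$ and $y=(5+5.4i,\,-5.4-3.5i)$. The controller designed there from the sufficient conditions starts with
\[
|u_1^R(0)|=18\cdot4+0.2\cdot2+5=77.4,
\]
and its stated settling time bound is $21.818$.

Now take $\eta_p=8$ in (\ref{ramp}). For the two neurons, $\epsilon_p$ equals $2.1$ and $1.6$, and $X_p$ equals $11.8$ and $6.4$. Condition (\ref{times}) holds with $T_1=2.7$ and $v=1/9$. So A-SYN is guaranteed from $T_2=11.7$ on, and no component of the control ever exceeds $8$. This compares guarantees only; the convergence simulated in \cite{liuli} is faster than the bound stated there.

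\textbf{Example 2.} Let $\sigma=\mathrm{sat}$ and $0\le h<K-d$. Then $F=K-d$ and $r_-=-(K-h)/d$. On $[r_-,1]$, the envelope $\widehat\sigma$ is the chord from $(r_-,-1)$ to $(1,1)$, and the gap is largest at $-1$. Corollary \ref{C} gives
\[
\eta_{\rm all}=K+h-d,\qquad\eta_{\rm st}=2h+2K\,\frac{K-h-d}{K-h+d}.
\]
For instance, take $d=1$, $h=0$, $a_{jk}=0$ and
\[
(b_{jk})=\begin{pmatrix}2&3i\\-i&-4\end{pmatrix},
\]
so that $K=5$. The thresholds are $4$ and $20/3$. With an actuator limited to amplitude $5$, the restarted relay achieves finite time A-SYN, while no static feedback and no error-opposing controller does.

\section{Conclusion}\label{conclude}

For CVNNs whose activations are odd, bounded and sigmoidal along rays, fading in the master signal gives finite time A-SYN with any amplitude above $|H|+\max\{K,|H|\}$. This bound is optimal for the class. For the uniform networks of Assumptions \ref{A2} and \ref{A3}, we found the exact threshold for all controllers and the strictly larger one for static or error-opposing controllers.

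Exact thresholds remain open for an individual network with unequal total weights or with weights of general phase. Our lower bounds also concern all bounded time-varying delays at once, and the delay bound that they use depends on $\eta$ and, in Theorem \ref{T3}(c), on the feedback. The thresholds for constant delays, or for a delay bound known in advance, may be smaller.

\begin{thebibliography}{99}
\bibitem{hirose} A. Hirose, Complex-Valued Neural Networks, 2nd ed., Springer, 2012.
\bibitem{liuchen} X. Liu, T. Chen, Global exponential stability for complex-valued recurrent neural networks with asynchronous time delays, arXiv:1505.07903.
\bibitem{pecora} L. M. Pecora, T. L. Carroll, Synchronization in chaotic systems, Phys. Rev. Lett. 64 (1990) 821--824.
\bibitem{yang} X. Yang, Can neural networks with arbitrary delays be finite-timely synchronized?, Neurocomputing 143 (2014) 275--281.
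\bibitem{wang18} L. Wang, T. Chen, Finite-time anti-synchronization of neural networks with time-varying delays, Neurocomputing 275 (2018) 1595--1600.
\bibitem{wang19} L. Wang, T. Chen, Finite-time and fixed-time anti-synchronization of neural networks with time-varying delays, Neurocomputing 329 (2019) 165--171.
\bibitem{liuli} X. Liu, Z. Li, Finite time anti-synchronization of complex-valued neural networks with bounded asynchronous time-varying delays, arXiv:1910.00153.
\bibitem{liu20} X. Liu, Adaptive finite time stability of delayed systems with applications to network synchronization, arXiv:2002.00145.
\bibitem{liuwan} Y. Liu, X. Wan, E. Wu, X. Yang, F. E. Alsaadi, T. Hayat, Finite-time synchronization of Markovian neural networks with proportional delays and discontinuous activations, Nonlinear Anal. Model. Control 23 (2018) 515--532.
\bibitem{coraggio} M. Coraggio, P. DeLellis, M. di Bernardo, Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling, arXiv:1905.05863.
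\bibitem{utkin} V. I. Utkin, Sliding Modes in Control and Optimization, Springer, 1992.
\bibitem{mainieri} R. Mainieri, J. Rehacek, Projective synchronization in three-dimensional chaotic systems, Phys. Rev. Lett. 82 (1999) 3042--3045.
\bibitem{choi} S.-B. Choi, D.-W. Park, S. Jayasuriya, A time-varying sliding surface for fast and robust tracking control of second-order uncertain systems, Automatica 30 (1994) 899--904.
\bibitem{coron} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004) 549--569.
\bibitem{sattinger} D. H. Sattinger, Topics in Stability and Bifurcation Theory, Lecture Notes in Mathematics 309, Springer, 1973.
\bibitem{chazan} D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199--222.
\bibitem{filippov} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
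\end{thebibliography}

\end{document}
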